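\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb R}\def\T{\mathbb T}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\cH{\mathcal H}\def\M{\mathcal M}\def\N{\mathcal N}\def\C{\mathcal C}
\def\cZ{\mathcal Z}\def\G{\mathcal G}\def\Mpt{\mathcal M_{\rm pt}}
\def\eps{\varepsilon}\def\jet{\mathsf j}\def\tr{\mathsf T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The smoothness threshold for root-$n$ estimation of the coefficients of a nonlinear PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
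We study the estimation of the coefficients of a nonlinear partial differential equation of order $\tau$ in $m$ variables, from $n$ noisy values of one $\beta$-H\"older solution with unknown boundary data. For every equation of real principal type that is linear in its coefficients, we construct an estimator that is root-$n$ consistent and asymptotically normal when $\beta>2\tau+(m-1)/4$. The threshold is sharp for every order and every $m\ge2$. Below it, root-$n$ estimation is impossible for every genuinely nonlinear, strictly hyperbolic, analytic equation $F(\nabla^\tau u)=\theta$, including the eikonal equation. On an explicit interval below the threshold, the minimax rate for these equations is $n^{-4(\beta-\tau)/(4\beta+m-1)+o(1)}$. Just below the threshold, an equation of this hyperbolic family admits a root-$n$ estimator if and only if it is linearly degenerate in the sense of Lax.
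\end{abstract}

\noindent\textbf{Key words.} inverse problems, nonlinear partial differential equations, minimax rates, physics-informed learning, higher-order bias correction, null condition

\section{Introduction}

Let $\Omega$ be a bounded open subset of $\R^m$, $m\ge2$, scaled so that $\bar\Omega\subset(0,1)^m$. An unknown function $u_\star$ solves
\begin{equation}\label{pde}
\cH_0u+\theta^\tr\cH_1u=f\quad\text{in }\Omega
\end{equation}
for an unknown $\theta=\theta_\star\in\R^d$. We know $f$ and the possibly nonlinear differential operators $\cH_0,\cH_1$, of order at most $\tau\ge1$. We do not know the initial or boundary values of $u_\star$.

\begin{example}[Eikonal equation]\label{ex}
The arrival time $u$ of a front moving at speed $\theta^{-1/2}$ satisfies $|\nabla u|^2=\theta$. The task is to recover the speed from noisy arrival times without knowing the initial shape of the front.
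\end{example}

\begin{assumption}\label{H1}
The data are $n$ independent pairs $(X_i,Y_i)$, where $X_i$ is uniform on $\Omega$ and $Y_i\mid X_i\sim\mathbf N(u_\star(X_i),\sigma^2)$, with $\sigma>0$ fixed.
\end{assumption}

Sun, Mukherjee and Atchad\'e \cite{SMA} analyze a Bayesian physics-informed neural network (PINN) whose prior penalizes the residual of \eqref{pde} and omits the boundary term. For $u_\star\in\C^\beta$ they estimate $\theta_\star$ at the rate $n^{-(\beta-\tau)/(2\beta+m)}$, up to logarithms. This is the rate for the $\tau$-th derivatives of $u_\star$. They conjecture faster convergence, citing an idealized estimator that knows the boundary data and is nearly parametric. Atchad\'e and Mukherjee \cite{AM} later reached the rate $n^{-1/2}$ for sufficiently regular solutions by a first-order bias correction. We ask when that rate can be reached by any method, and what replaces it when it cannot.

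\subsection{Main contributions}
Put
\[
\beta_c=2\tau+\frac{m-1}{4},\qquad \rho_\star=\frac{4(\beta-\tau)}{4\beta+m-1},
\]
so that $\rho_\star>1/2$ exactly when $\beta>\beta_c$.

We show first that $\theta_\star$ has a root-$n$ consistent, asymptotically normal estimator whenever $\beta>\beta_c$ and the linearized equation is of real principal type (Theorem \ref{thm:upper} and Corollary \ref{cor:upper}). This covers elliptic equations, strictly hyperbolic equations and all nondegenerate first-order equations. No well-posedness or stability of a forward problem is assumed. Without the condition on the type, $\beta>2\tau+m/4$ suffices.

We then show that $\beta_c$ cannot be lowered, for any $\tau$ or $m$ (Theorem \ref{thm:lower}). For every genuinely nonlinear hyperbolic equation $F(\nabla^\tau u)=\theta$, the root-$n$ rate is unattainable when $\beta<\beta_c$, and the minimax exponent is $\rho_\star$ on an explicit interval ending at $\beta_c$. The proof constructs random exact solutions whose oscillations are too small to detect but shift $\theta$.

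Finally, we identify the obstruction. If such an equation is linearly degenerate, the root-$n$ rate persists below $\beta_c$ (Theorem \ref{thm:null}). So the algebraic condition that governs shock formation also decides whether $\theta_\star$ can be estimated at the parametric rate.

\subsection{Related work}
The closest works are \cite{SMA,AM}. A first-order correction as in \cite{AM} leaves a remainder that is in general quadratic in the first-stage error for $\nabla^\tau u_\star$. At the usual nonparametric rate, that squared error is $o(n^{-1/2})$ only if $\beta>2\tau+m/2$. On the other hand, \cite{AM} allows Sobolev classes and nonlinear dependence on $\theta$, and its estimator is practical, whereas ours is a theoretical construction. Root-$n$ two-step estimators for ordinary differential equations are in \cite{Brunel,GK}. Testing the equation against compactly supported functions is the basis of weak-form methods \cite{MB}. We know of no earlier lower bound slower than $n^{-1/2}$ for the problem above.

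For integral functionals of a function and its derivatives, without a differential constraint, the elbow in the rate is classical \cite{BR,BM,KP,Laurent}. We take from this literature the third-order Taylor expansion around a pilot with unbiased estimation of each term. Case (i) of Theorem \ref{thm:upper} is essentially that theory in a regression setting. Its lower bounds do not apply here, since their perturbations do not solve \eqref{pde}, and case (ii) goes beyond them. Doum\`eche \cite{Dou} finds the effective dimension $m-1$ for estimating the solution of known linear elliptic and hyperbolic equations with constant coefficients. In our problem the equation is nonlinear, and its characteristics depend on the unknown solution.

Several tools are borrowed. Lemma \ref{lem:hor} is H\"ormander's inequality for operators of principal type \cite{Hor}, and Lemma \ref{lem:lin} is an elementary form of Bony's paralinearization \cite{Bony}. We prove both in the form we need. Genuine nonlinearity is due to Lax \cite{Lax}. The cancellation behind Theorem \ref{thm:null} is the one found in compensated compactness and null forms \cite{Tartar,Kla}. The lower bound uses the chi-square mixture method \cite{IS}. It also splits a solution into explicit random terms and a remainder, as in \cite{Bourgain}, and uses an invariance of Gaussian velocity fields known in cosmology \cite{Kof}.

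\subsection{Outline of the paper}
Section \ref{sec:upper} gives the upper bound and Section \ref{sec:lower} its converse. Section \ref{sec:ill} returns to Example \ref{ex} and lists the cases we leave open. The proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product, $|\cdot|_\infty$ for the supremum norm, and $H^k$ for $L^2$ Sobolev spaces. The space $\C^\beta$ is the H\"older space; for integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. We set $\jet^ku=(D^\alpha u)_{|\alpha|\le k}$ and $\nabla^ku=(D^\alpha u)_{|\alpha|=k}$. Compactly supported functions on $\Omega$ are also viewed as functions on $\T^m=\R^m/\mathbb Z^m$. The symbols $\lesssim$, $O_P$ and $o_P$ are uniform over the parameter class. A rate $n^{-\rho}$ is \emph{attainable} on a class if some estimator satisfies $\hat\theta-\theta_\star=O_P(n^{-\rho})$ there.

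\section{Estimation rate of $\theta_\star$}\label{sec:upper}

\begin{assumption}\label{H2}
The function $f$ is smooth. For some integer $0\le k\le\tau$, each component of $(\cH_0u,\cH_1u)$ has the form $\sum_{|\gamma|\le\tau-k}D^\gamma[G_\gamma(x,\jet^ku(x))]$, with globally defined smooth functions $G_\gamma$.
\end{assumption}

Any operator given by a smooth function of $(x,\jet^\tau u)$ satisfies H\ref{H2} with $k=\tau$. A smaller $k$ records divergence structure. For instance, $k=0$ for the Burgers and Korteweg--de Vries equations.

Write \eqref{pde} as $F_\theta(x,\jet^\tau u)=0$. Fix $\beta>\tau$ and $M\ge1$. Let $\M$ be the set of solutions $(\theta,u)$ with
\[
|\theta|\le M,\qquad |u|_{\C^\beta(\Omega)}\le M,\qquad \lambda_{\min}\Big(\int_\Omega\cH_1u\,(\cH_1u)^\tr\Big)\ge 1/M .
\]
The last condition makes $\theta$ identifiable, as in \cite{SMA}. The principal symbol of the linearization at $(\theta,u)$ is
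\[
p(x,\xi)=\sum_{|\alpha|=\tau}a_\alpha(x)\xi^\alpha,\qquad a_\alpha(x)=\partial_{z_\alpha}F_\theta(x,\jet^\tau u(x)).
\]
Let $\Mpt\subset\M$ consist of the solutions of \emph{real principal type}, meaning that
\[
|\nabla_\xi p(x,\xi)|\ge|\xi|^{\tau-1}/M\qquad(x\in\Omega,\ \xi\in\R^m\setminus\{0\}).
\]

\begin{theorem}\label{thm:upper}
Assume H\ref{H1} and H\ref{H2}, and consider either of the following cases.
\begin{enumerate}
\item[(i)] The class is $\M$, and $\mu=0$.
\item[(ii)] The class is $\Mpt$, $\beta\ge\tau+1$, and $\mu=\min\big\{\frac{2}{4\beta+m-1},\frac{\beta-\tau}{2\beta+m-1}\big\}$.
\end{enumerate}
Put
\[
\rho=\frac{2(\beta-k)(2+\mu)}{4\beta+m}.
\]
If $\rho\le1/2$, then $n^{-\rho+\eps}$ is attainable for every $\eps>0$. If $\rho>1/2$, then $n^{-1/2}$ is attainable, by an estimator for which $\sqrt n(\hat\theta-\theta_\star)$ converges in law to $\mathbf N(0,V)$. The matrix $V$ is given in \eqref{V} and can be estimated consistently.
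\end{theorem}

In case (ii) the minimum equals its first entry exactly when
\begin{equation}\label{window}
(\beta-\tau-1)(4\beta+m-1)\ge m-1 .
\end{equation}
This holds strictly for $\beta\ge\beta_c$, since then $\beta-\tau-1\ge(m-1)/4$. Under \eqref{window}, taking $k=\tau$ gives $\rho=\rho_\star$.

\begin{corollary}\label{cor:upper}
On $\Mpt$, the rate $n^{-1/2}$ is attainable if $\beta>\beta_c$. If $\beta\le\beta_c$ satisfies \eqref{window}, then $n^{-\rho_\star+\eps}$ is attainable for every $\eps>0$.
\end{corollary}

\begin{remark}
The main cost is the variance of the second-order correction, which is proportional to the number of coefficients of $u_\star$ that it uses. There are about $K^m$ Fourier coefficients at frequency $K$. We show that this part of a solution lies near a space of dimension about $K^{m-1}$. That space depends on the solution, and we learn it from a pilot estimate.
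\end{remark}

\section{A lower bound and the role of genuine nonlinearity}\label{sec:lower}

Write $x=(t,y)\in\R\times\R^{m-1}$ and consider the special case of \eqref{pde} given by
\begin{equation}\label{auto}
F(\nabla^\tau u)=\theta,\qquad\theta\in\R .
\end{equation}
For $\zeta\in\R^m$ define
\[
p_z(\zeta)=\sum_{|\alpha|=\tau}\partial_{z_\alpha}F(z)\zeta^\alpha,\qquad
q_z(\zeta)=\sum_{|\alpha|=|\alpha'|=\tau}\partial_{z_\alpha}\partial_{z_{\alpha'}}F(z)\zeta^{\alpha+\alpha'}.
\]

\begin{assumption}\label{H3}
The function $F$ is smooth, and real analytic near a closed ball $\cZ$ of positive radius. The equation is strictly hyperbolic on $\cZ$: for $z\in\cZ$ and $\xi\in\R^{m-1}\setminus\{0\}$, the polynomial $\omega\mapsto p_z(\omega,\xi)$ has degree $\tau$ and $\tau$ distinct real roots.
\end{assumption}

Let $\M_\cZ$ be the set of $(\theta,u)\in\M$ such that $\nabla^\tau u$ takes its values in $\cZ$. In this section $M$ is any sufficiently large constant. Then $\M_\cZ\subset\Mpt$, by simplicity of the roots and Euler's identity. The equation is \emph{linearly degenerate} if $q_z(\zeta)=0$ whenever $z\in\cZ$ and $p_z(\zeta)=0$. Otherwise we call it \emph{genuinely nonlinear}; one characteristic direction at one point is enough. Genuinely nonlinear examples exist for all $\tau$ and $m$. One can take $Pu+(\partial_{y_1}^\tau u)^2=\theta$, with $P$ homogeneous and strictly hyperbolic and $\cZ$ a small ball around $0$.

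Set $\beta_-=\max\{2,(m-1)/4\}$ if $\tau=1$, and $\beta_-=\beta_c-1/2$ if $\tau\ge2$. In both cases $\beta_-<\beta_c$.

\begin{theorem}\label{thm:lower}
Assume H\ref{H1} and H\ref{H3}, and let \eqref{auto} be genuinely nonlinear. If $\beta_-\le\beta\le\beta_c$, then for every $\rho>\rho_\star$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{(\theta,u)\in\M_\cZ}\PP_u\big(|\hat\theta-\theta|>n^{-\rho}\big)\ge\frac12 .
\]
For every $\beta\in(\tau,\beta_c)$, the same inequality holds for some $\rho<1/2$.
\end{theorem}

\begin{theorem}\label{thm:null}
Assume H\ref{H1} and H\ref{H3}, and let \eqref{auto} be linearly degenerate. Then $n^{-1/2}$ is attainable on $\M_\cZ$ whenever $\beta>2\tau+(m-3)_+/4$.
\end{theorem}

Together with Corollary \ref{cor:upper}, these theorems give the following.

\begin{corollary}
Assume H\ref{H1} and H\ref{H3}, and consider the class $\M_\cZ$.
\begin{enumerate}
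\item If $2\tau+(m-3)_+/4<\beta<\beta_c$, then $n^{-1/2}$ is attainable if and only if \eqref{auto} is linearly degenerate.
\item If \eqref{auto} is genuinely nonlinear, then $n^{-1/2}$ is attainable for $\beta>\beta_c$ and is not attainable for $\beta<\beta_c$. For $\beta\in[\beta_-,\beta_c]$ satisfying \eqref{window}, the supremum of the attainable exponents is $\rho_\star$.
\end{enumerate}
\end{corollary}

When $\tau\ge2$, condition \eqref{window} holds on all of $[\beta_-,\beta_c]$.

\section{Illustration}\label{sec:ill}

In Example \ref{ex} we have $q_z(\zeta)=2|\zeta|^2$, so the equation is genuinely nonlinear. The threshold is $9/4$ in the plane and $5/2$ in three dimensions. In the plane the minimax exponent is $4(\beta-1)/(4\beta+1)$ for $2.11\le\beta\le9/4$. At $\beta=2$ it lies between $11/25$ and $4/9$, while the plug-in exponent in \cite{SMA} is $1/6$.

Boundary information changes the problem. Take $u_t+|\nabla_yu|^2=\theta$ with periodic initial data. If those data are known, then $u$ is a known function plus $\theta t$, and least squares is root-$n$ consistent at any smoothness. If they are unknown, Theorem \ref{thm:lower} applies. It applies in particular to posterior medians. So for $\beta<\beta_c$, no PINN posterior without boundary information contracts uniformly at the parametric rate, whatever its architecture, prior, penalty weight or bias correction.

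Three cases remain open. We do not decide whether exactly $n^{-1/2}$ is attainable at $\beta=\beta_c$. For $\beta<\beta_-$, or when \eqref{window} fails, we exclude the root-$n$ rate but do not identify the exponent. For equations that are not of principal type we have only case (i) of Theorem \ref{thm:upper}.

\appendix
\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:null}}

We drop the stars from $(\theta_\star,u_\star)$ and put $s=\beta-k$. Let $\psi:\R^m\to[0,1]$ be smooth and even, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. On $\T^m$, let $S_j$ be the Fourier multiplier $\psi(2^{-j}\xi)$. Set $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. Let $V_j$ be the space of real trigonometric polynomials with frequencies in $2^{j-1}\le|\xi|\le2^{j+1}$, or in $|\xi|\le2$ if $j=0$. We freely use Bernstein's inequalities and the bound $|\Delta_jg|_\infty+|g-S_jg|_\infty\lesssim2^{-jb}|g|_{\C^b}$ for $b>0$.

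\subsection{Reduction to integral functionals}
The functions $\cH_1u$, for $(\theta,u)\in\M$, are uniformly bounded and locally equicontinuous. They therefore form a precompact set in $L^2(\Omega)$. Hence there are orthonormal $\phi_1,\dots,\phi_R\in C_c^\infty(\Omega)$ such that the matrix $B(u)=(\langle\phi_r,(\cH_1u)_l\rangle)_{r,l}$ satisfies $B^\tr B\succeq I/(2M)$ throughout $\M$. With $b(u)=(\langle\phi_r,\cH_0u-f\rangle)_r$, the equation gives
\begin{equation}\label{weak}
b(u)+B(u)\theta=0 .
\end{equation}
Let $\Omega_0$ be the union of the supports of the $\phi_r$. By H\ref{H2} and integration by parts, every entry of $b$ and $B$ has the form
\begin{equation}\label{T}
T(u)=\int G(x,\jet^ku(x))\,dx,
\end{equation}
where $G$ is smooth and vanishes for $x\notin\Omega_0$. Subtracting two instances of \eqref{weak} also shows that any two elements of $\M$ satisfy
\begin{equation}\label{stab}
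|\theta-\bar\theta|\lesssim\|u-\bar u\|_{H^\tau(\Omega_0)} .
\end{equation}

\subsection{The frequency blocks of a solution}
Throughout this subsection $\beta\ge\tau+1$. We write $P_u=\sum_{|\alpha|=\tau}a_\alpha D^\alpha$.

\begin{lemma}\label{lem:lin}
Let $\chi\in C_c^\infty(\Omega)$ and let $\Omega_1\subset\Omega$ be compact. For $(\theta,u)\in\M$, we have $|P_u\Delta_j(\chi u)|\lesssim2^{-j(\beta-\tau+1)}$ on $\Omega_1$.
\end{lemma}
\begin{proof}
Write $\beta-\tau=l+\varsigma$ with $l\ge1$ an integer and $0\le\varsigma<1$, and read $\C^0$ as $L^\infty$. Multiply the $a_\alpha$ by a cutoff equal to $1$ on $\Omega_1\cup\operatorname{supp}\chi$, so that they are bounded in $\C^{1+\varsigma}(\T^m)$. Let $U=\chi u$ and $|\gamma|=l$. Applying $D^\gamma$ to the equation shows that $P_uD^\gamma u$ is a smooth function of $(\theta,x,\jet^{\tau+l-1}u)$. By the Leibniz rule, $P_uD^\gamma U$ is then bounded in $\C^{1+\varsigma}(\T^m)$.

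For $j\ge1$ we can write $\Delta_j=2^{-jl}\sum_{|\gamma|=l}\Delta_j^\gamma D^\gamma$. Here $\Delta_j^\gamma$ is convolution with $k_j=2^{jm}k^\gamma(2^j\cdot)$, and $k^\gamma$ is a Schwartz function with Fourier support in an annulus. For $a\in\C^{1+\varsigma}$ and $g\in\C^\varsigma$,
\[
\Delta_j^\gamma(ag)(x)-a(x)\Delta_j^\gamma g(x)=g(x)\Delta_j^\gamma a(x)+\int k_j(h)\,[a(x-h)-a(x)]\,[g(x-h)-g(x)]\,dh,
\]
which is $O(2^{-j(1+\varsigma)})$. Take $a=a_\alpha$ and $g=D^{\alpha+\gamma}U$, and sum over $\alpha$. This gives
\[
P_u\Delta_j^\gamma D^\gamma U=\Delta_j^\gamma P_uD^\gamma U+O(2^{-j(1+\varsigma)})=O(2^{-j(1+\varsigma)}).
\]
Now sum over $\gamma$. The case $j=0$ is trivial.
\end{proof}

\begin{lemma}\label{lem:hor}
Let $P=\sum_{|\alpha|=\tau}a_\alpha D^\alpha$ have real, bounded, Lipschitz coefficients on a cube $Q$ of side $r$. Suppose that $|\nabla_\xi p|\ge|\xi|^{\tau-1}/M$ at the center of $Q$. There are $r_0,C>0$, depending only on these bounds and on $m,\tau$, such that for $r\le r_0$,
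\[
\|\nabla^{\tau-1}w\|\le Cr\|Pw\|\qquad(w\in H_0^\tau(Q)).
\]
\end{lemma}
\begin{proof}
Center $Q$ at $0$, take a real $w\in C_c^\infty(Q)$, and put $W=\|\nabla^{\tau-1}w\|$. Let $P_0,P_i,P_{ii}$ be the operators obtained by substituting $\partial$ for $\xi$ in $p(0,\xi)$, $\partial_{\xi_i}p(0,\xi)$ and $\partial_{\xi_i}^2p(0,\xi)$. In $\langle P_0w,x_iP_iw\rangle$, integrate by parts once with $P_0$ and once with $P_i$. Adding the two resulting identities gives
\[
\|P_iw\|^2=-\langle P_0w,\,2x_iP_iw+P_{ii}w\rangle .
\]
By Poincar\'e's inequality, the second factor has norm $O(rW)$.

We claim that replacing $P_0$ by $P$ changes the right side by $O(rW^2)$. The first type of error is $\int h\,D^\alpha w\,D^\gamma w$, with $|\alpha|=\tau$, $|\gamma|=\tau-1$ and $h=x_i(a_\alpha-a_\alpha(0))$. Move derivatives alternately from one factor to the other. After $2\tau-1$ integrations by parts the factors have been exchanged and the sign has changed. Each step leaves an integral of $\partial h$ against two derivatives of order $\tau-1$. Since $|\nabla h|\lesssim r$, this error is $O(rW^2)$. The second type is $\int(a_\alpha-a_\alpha(0))D^\alpha w\,P_{ii}w$. One integration by parts and Poincar\'e's inequality give the same bound.

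By Plancherel's theorem, $W^2\lesssim\sum_i\|P_iw\|^2\lesssim rW\|Pw\|+rW^2$. For small $r$ the last term is absorbed.
\end{proof}

\begin{lemma}\label{lem:proj}
For each $\chi\in C_c^\infty(\Omega)$ there is a compact $\Omega_1\subset\Omega$, containing $\Omega_0\cup\operatorname{supp}\chi$, with the following property. Given $(\bar\theta,\bar u)\in\Mpt$, $j\ge0$ and $\eta\ge2^{-j}$, there is an orthogonal projection $E$ in $V_j$ of rank $\lesssim2^{jm}\eta$ such that, for all $(\theta,u)\in\M$,
\[
\|(I-E)\Delta_j(\chi u)\|\lesssim2^{-j\beta}\,\frac{2^{-j}+\|u-\bar u\|_{H^\tau(\Omega_1)}}{\eta}.
\]
\end{lemma}
\begin{proof}
Let $\Omega_1\subset\Omega$ be a finite union of dyadic cubes of a fixed side $r_1\le r_0$ that contains a neighborhood of $\Omega_0\cup\operatorname{supp}\chi$. Define $\bar P$ on $\T^m$ to be $P_{\bar u}$ on $\Omega_1$. Elsewhere, freeze its coefficients at one point of $\Omega_1$. For $j=0$ take $E=I$. For $j\ge1$, let $r$ be the largest dyadic number not exceeding $r_1/(2^j\eta)$, and divide $\T^m$ into cubes of side $r$.

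Consider those $w\in V_j$ whose normal derivatives of orders $0,\dots,\tau-1$ vanish on all $m/r$ grid hyperplanes. Each trace lies in a space of dimension $O(2^{j(m-1)})$. So these $w$ form a subspace of codimension $\lesssim2^{j(m-1)}/r\asymp2^{jm}\eta$. Such a $w$ belongs to $H_0^\tau$ of every cube. Summing Lemma \ref{lem:hor} over the cubes gives $\|\bar Pw\|\ge c2^{j\tau}\eta\|w\|$.

Let $E$ project onto the right singular vectors of $\bar P:V_j\to L^2$ whose singular values are below $c2^{j\tau}\eta$. Its rank is at most the codimension just found. For every $g\in V_j$,
\begin{equation}\label{svd}
\|(I-E)g\|\le\frac{\|\bar Pg\|}{c2^{j\tau}\eta},\qquad\|\bar PEg\|\le\|\bar Pg\| .
\end{equation}
On $\Omega_1$, write $\bar P=P_u+(P_{\bar u}-P_u)$. By \eqref{stab}, the coefficients of the difference have $L^2$ norm $\lesssim\|u-\bar u\|_{H^\tau(\Omega_1)}$. Also $|\nabla^\tau\Delta_j(\chi u)|_\infty\lesssim2^{-j(\beta-\tau)}$. Outside $\Omega_1$, the derivatives of $\Delta_j(\chi u)$ decay faster than any power of $2^{-j}$. With Lemma \ref{lem:lin} we obtain
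\begin{equation}\label{resid}
\|\bar P\Delta_j(\chi u)\|\lesssim2^{-j(\beta-\tau)}\big(2^{-j}+\|u-\bar u\|_{H^\tau(\Omega_1)}\big).
\end{equation}
Combine this with \eqref{svd}.
\end{proof}

\subsection{The pilot estimator}
Fix a cutoff $\chi$ and a bounded function $\bar u$. From a block of $n'$ observations, form the random measure
\begin{equation}\label{Z}
Z=\frac{|\Omega|}{n'}\sum_i\chi(X_i)(Y_i-\bar u(X_i))\,\delta_{X_i}.
\end{equation}
For any function $g$,
\begin{equation}\label{Zvar}
\E\langle Z,g\rangle=\langle\chi(u-\bar u),g\rangle,\qquad\operatorname{Var}\langle Z,g\rangle\lesssim\|g\|^2/n' .
\end{equation}

\begin{lemma}\label{lem:pilot}
Let $\N\subset\M$, let $\Omega_1\subset\Omega$ be compact, and let $\eps>0$. There is an estimator $(\bar\theta,\bar u)$ with values in a countable subset of $\N$ such that, with probability tending to one uniformly on $\N$,
\begin{equation}\label{pil1}
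\sup_{\Omega_1}|\jet^k(\bar u-u)|\le n^{-s/(2\beta+m)+\eps}.
\end{equation}
If $\N\subset\Mpt$ and $\tau+1\le\beta\le2\tau+m/4$, we can require in addition that
\begin{equation}\label{pil2}
\|\bar u-u\|_{H^\tau(\Omega_1)}\le n^{-(\beta-\tau)/(2\beta+m-1)+\eps}.
\end{equation}
\end{lemma}
\begin{proof}
By \cite{Stone}, $\jet^ku$ can be estimated uniformly on $\Omega_1$ at the rate $(\log n/n)^{s/(2\beta+m)}$. Fix a countable subset of $\N$ that is dense for locally uniform convergence of $\jet^\tau u$. Given preliminary estimators with smaller errors than those required, select the first element of this subset that lies within half the required tolerance of each. So it remains only to find an estimator satisfying \eqref{pil2}.

Call $a\ge0$ \emph{good} if, on every compact subset of $\Omega$, some $\N$-valued estimator has $H^\tau$ error $O_P(n^{-a(\beta-\tau)})$. Clearly $0$ is good. Let $a<1/(2\beta+m-1)$ be good. We show that $a'=(1+a)/(2\beta+m)>a$ is good. This suffices, because the iterates converge to $1/(2\beta+m-1)$.

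Choose $\chi=1$ near the target compact set. From half the data, compute an estimator with error $O_P(n^{-a(\beta-\tau)})=O_P(n^{-a})$ on the larger set supplied by Lemma \ref{lem:proj}. Let $n^{a'}\le2^J<2n^{a'}$. Choose $g$ with $\beta-\tau+1<g<2\tau+m$, which is possible as $\beta\le2\tau+m/4$. For $j\le J$, let $E_j$ be the projection of Lemma \ref{lem:proj} for this estimator, with $\eta_j=n^{-a}2^{(J-j)g}\ge2^{-j}$. Form $Z$ from the other half of the data, with $\bar u=0$ in \eqref{Z}, and set $\hat U=\sum_{j\le J}E_j\Delta_jZ$. By Lemma \ref{lem:proj} and \eqref{Zvar}, $\|\hat U-\chi u\|_{H^\tau}$ is $O_P$ of
\[
2^{-J(\beta-\tau)}+\sum_{j\le J}2^{-j(\beta-\tau)}2^{-(J-j)(g-1)}+\sum_{j\le J}\Big(\frac{2^{j(2\tau+m)}\eta_j}{n}\Big)^{1/2}.
\]
Both sums are geometric and dominated by their terms at $j=J$, so the total is $O(2^{-J(\beta-\tau)})$. An element $u'$ of the countable subset that nearly minimizes $\|\chi u'-\hat U\|_{H^\tau}$ has the same rate. Hence $a'$ is good.
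\end{proof}

\subsection{Estimating one functional}
Set aside four blocks of $\lfloor n/\log n\rfloor$ observations, leaving a main block of size $n_0\sim n$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Omega_0$, and take $\Omega_1$ from Lemma \ref{lem:proj}. Compute the pilot from the first small block. Since $\eps$ is arbitrary, \eqref{pil1} and \eqref{pil2} remain available. We condition on the pilot from now on.

Put $v=\chi(u-\bar u)$, which is bounded in $\C^\beta$. Define $Z_0$ by \eqref{Z} from the main block, and $Z_1,Z_2,Z_3$ from the other small blocks. Taylor expansion of \eqref{T} gives
\[
T(u)=T(\bar u)+\Lambda(v)+Q(v,v)+C(v,v,v)+O(|\jet^kv|_\infty^4).
\]
The forms $\Lambda,Q,C$ are linear, symmetric bilinear and trilinear. Each is a finite sum of integrals $\int c\prod_iD^{\alpha_i}g_i$ with $|\alpha_i|\le k$. The coefficients $c$ are known and bounded in $\C^s(\T^m)$.

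Choose $1\le L=2^{J'}\le K=2^J\lesssim n$. Let $\delta\ge\|v\|_{H^k}$ be of the order of a negative power of $n$. In case (i), put $\eta=1$ and $E_j=I$. In case (ii) we may assume $\beta\le2k+m/4$, since otherwise case (i) already has $\rho>1/2$. There we take $\eta\ge K^{-1}+\|u-\bar u\|_{H^\tau(\Omega_1)}$, and let $E_j$ be the projection of Lemma \ref{lem:proj} with $\eta_j=\eta2^{(J-j)(2s+2)}$.

Write $v_j=\Delta_jv$, so that $\|v_j\|\lesssim2^{-j\beta}$. In both cases, for $j\le J$,
\begin{equation}\label{Ej}
\|v_j-E_jv_j\|\lesssim2^{-j\beta}2^{-(J-j)(2s+1)},\qquad 2^{4jk}\operatorname{rank}E_j\lesssim\eta K^{4k+m}.
\end{equation}
In case (ii), the first bound follows from Lemma \ref{lem:proj} applied to $u$ and to $\bar u$. The second holds because $\beta\ge2$ gives $2s+2\le3\beta-2k\le4k+m$.

Let $\Pi=\sum_{j\le J}E_j\Delta_j$. Our estimator is
\[
\hat T=T(\bar u)+\hat\Lambda+Q(\Pi Z_1,\Pi Z_2)+C(S_{J'}Z_1,S_{J'}Z_2,S_{J'}Z_3).
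\]
If $s\le k$, set $\hat\Lambda=\Lambda(S_JZ_0)$. If $s>k$, then $\Lambda(v)=\langle\ell_{\bar u},v\rangle$ for the bounded function
\[
\ell_{\bar u}=\sum_{|\alpha|\le k}(-1)^{|\alpha|}D^\alpha\big[\partial_{z_\alpha}G(\cdot,\jet^k\bar u)\big],
\]
and we set $\hat\Lambda=\langle Z_0,\ell_{\bar u}\rangle$.

\begin{lemma}\label{lem:err}
Put $\upsilon=K^{k-s}$ if $s\le k$, and $\upsilon=\delta^{1-k/s}$ if $s>k$. Consider the error $\hat T-T(u)$, with $\langle Z_0-v,\ell_{\bar u}\rangle$ subtracted when $s>k$. Up to a constant and a power of $\log n$, its conditional root mean square is at most
\begin{equation}\label{err}
K^{-2s}+\delta L^{-2s}+|\jet^kv|_\infty^4+\frac{\upsilon}{\sqrt n}+\frac{K^{2k+m/2}(\eta^{1/2}+\delta)}{n}+\frac{L^{3k+m}}{n^{3/2}}.
\end{equation}
When $s>k$, the first term arises only as a bound for $|Q(v,v)-Q(\Pi v,\Pi v)|$.
\end{lemma}
\begin{proof}
In this proof $\lesssim$ also absorbs powers of $\log n$.

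\emph{Step 1: the linear term, for $s\le k$.} Both $c$ and $D^\alpha v$ are bounded in $\C^s$, so the bias is $\lesssim\sum_{j>J}2^{-2js}\lesssim K^{-2s}$. By \eqref{Zvar}, the standard deviation is $\lesssim n^{-1/2}\sum_{j\le J}2^{j(k-s)}\lesssim\upsilon/\sqrt n$.

\emph{Step 2: the quadratic term.} Let $g\in V_i$ and $g'\in V_j$. If $|i-j|\ge3$, products of their derivatives have only frequencies of size $\asymp2^{\max(i,j)}$. We may then remove the lower frequencies from $c$, which gives
\begin{equation}\label{off}
|Q(g,g')|\lesssim2^{(i+j)k-s\max(i,j)}\|g\|\|g'\|\qquad(|i-j|\ge3).
\end{equation}
Consequently, for all $i,j$,
\begin{equation}\label{bil}
|Q(g,g')|\lesssim2^{(i+j)k-s|i-j|}\|g\|\|g'\| .
\end{equation}
Set $E_j=0$ for $j>J$. By \eqref{bil} and \eqref{Ej}, the bias is at most
\[
|Q(v+\Pi v,v-\Pi v)|\lesssim\sum_j(j+1)2^{j(k-s)}\|v_j-E_jv_j\|\lesssim K^{-2s}.
\]
Let $e_j^{(r)}=E_j\Delta_j(Z_r-v)$. By \eqref{Zvar} and \eqref{bil}, the terms $Q(E_iv_i,e_j^{(r)})$ have total standard deviation
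\[
\lesssim n^{-1/2}\sum_{i,j\le J}2^{jk-s|i-j|}\min\{\delta,2^{-is}\}\lesssim\upsilon/\sqrt n .
\]
Here we sum first over $i$ if $s\le k$, and first over $j$ if $s>k$. Next, $\E\|e_i^{(r)}\|^2\lesssim\operatorname{rank}E_i/n$. Conditioning on either argument and using \eqref{Ej} gives
\[
\E\,Q(e_i^{(1)},e_j^{(2)})^2\lesssim n^{-2}\,2^{2(i+j)k}\min\{\operatorname{rank}E_i,\operatorname{rank}E_j\}\lesssim\eta K^{4k+m}/n^2 .
\]
There are $O(\log^2n)$ such terms.

\emph{Step 3: the cubic term.} Let $g_2,g_3$ each be of the form $D^\alpha v$ or $S_{J'}D^\alpha v$ with $|\alpha|\le k$. They are bounded in $\C^s$ and are $O(\delta)$ in $L^2$. We claim that $h=cg_2g_3$ satisfies
\begin{equation}\label{prod}
\|\Delta_jh\|\lesssim\delta2^{-js}.
\end{equation}
This is clear for $j<4$. For $j\ge4$ and $S=S_{j-4}$, we have $\Delta_jh=\Delta_j(h-Sc\,Sg_2\,Sg_3)$. Telescope the difference. Each term has one factor that is uniformly $O(2^{-js})$, another that is $O(\delta)$ in $L^2$, and a bounded third factor. This proves \eqref{prod}.

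The bias is a finite sum of terms $\langle h,(I-S_{J'})D^\alpha v\rangle$, so it is $\lesssim\delta L^{-2s}$. The noise $e=D^\alpha S_{J'}(Z_r-v)$ satisfies
\[
\E e(x)^2\lesssim L^{2k+m}/n,\qquad\E\langle g,e\rangle^2\lesssim\|D^\alpha S_{J'}g\|^2/n\lesssim L^{2k}\|g\|^2/n .
\]
By \eqref{prod}, the terms with one noise factor have standard deviation $\lesssim\delta n^{-1/2}\sum_{j\le J'}2^{j(k-s)}\lesssim\upsilon/\sqrt n$. By independence, those with two noise factors have variance $\lesssim\delta^2L^{4k+m}/n^2$. Those with three have variance $\lesssim L^{6k+2m}/n^3$.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:upper}}
Put $\kappa=(2+\mu)/(4\beta+m)$ and $K_0=n^{1/(2\beta+m)}$. Take $K\asymp n^\kappa$ and $L\asymp KK_0^{-1/2}$, so that $K^{-2s}\asymp n^{-\rho}$. Since $\mu\le2/(4\beta+m-1)$, we have $\mu\le\kappa\le2/(4\beta+m-1)$. Hence
\[
K_0\lesssim K\lesssim K_0^2,\qquad K^{2\beta}\lesssim n,\qquad n^\mu\lesssim\min\{K^s,K_0^{2s}\}.
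\]
The last bound uses that $\mu=0$ or $s\ge1$. By Lemma \ref{lem:pilot}, with probability tending to one we may take $\delta\asymp n^\eps K_0^{-s}$, with $|\jet^kv|_\infty\lesssim\delta$. In case (ii) we may also take $\eta\asymp n^{-\mu+\eps}$.

We now evaluate \eqref{err}, ignoring factors $n^{O(\eps)}$. The first three terms are $\lesssim K^{-2s}$. If $s\le k$, the fourth is $K^{-2s}K^\beta/\sqrt n\lesssim K^{-2s}$. If $s>k$, it is smaller than $n^{-1/2}$ by a power of $n$. The fifth is $\lesssim K^{2k+m/2}n^{-1-\mu/2}\asymp K^{-2s}$. Using $K^{4\beta+m}\asymp n^{2+\mu}$ and $K_0^{2\beta+m}=n$, the square of the sixth is of order
\[
K^{6k+2m}K_0^{-3k-m}n^{-3}\asymp K^{-4s}\cdot n^{2\mu}K^{-4s-2k}K_0^{2s-k}\lesssim K^{-4s}.
\]
Therefore $\hat T-T(u)=O_P(n^{-1/2}+n^{-\rho+O(\eps)})$.

Estimate all entries of $b$ and $B$ in this way, using the same blocks. Let $\hat\theta=-\hat B^+\hat b$, where $+$ denotes the pseudoinverse. With probability tending to one, $\hat B^\tr\hat B\succeq I/(4M)$. Then \eqref{weak} gives
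\[
\hat\theta-\theta=-\hat B^+\big[(\hat b-b)+(\hat B-B)\theta\big],
\]
which proves the stated rates.

Suppose now that $\rho>1/2$. Then $s>k$, because $\rho=2s\kappa\le s/\beta$. In particular $\beta>2k$. Interpolation gives $\sup_{\Omega_0}|\jet^{2k}(\bar u-u)|=o_P(1)$, so $|\ell_{\bar u}-\ell_u|_\infty=o_P(1)$. For small $\eps$, it follows that
\[
\hat T-T(u)=\frac{|\Omega|}{n_0}\sum_{i\in\text{main block}}\ell_u(X_i)(Y_i-u(X_i))+o_P(n^{-1/2}).
\]
Let $\ell^{(r)}$ be the function $\ell_u$ for the functional $(b+B\theta)_r$, with $\theta$ held fixed. It is the adjoint of the linearized equation applied to $\phi_r$. The central limit theorem gives the normal limit, with
\begin{equation}\label{V}
V=\sigma^2|\Omega|\,B^+\big(\langle\ell^{(r)},\ell^{(r')}\rangle\big)_{r,r'}(B^+)^\tr .
\end{equation}
Substituting the pilot for $(\theta,u)$, and the mean squared residual on the main block for $\sigma^2$, gives a consistent estimator of $V$.\qed

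\subsection{Proof of Theorem \ref{thm:null}}
Take $k=\tau$. By case (i) of Theorem \ref{thm:upper}, we may assume $\beta\le2\tau+m/4$. Here $\theta=T(u)=\int\phi F(\nabla^\tau u)$, for a fixed $\phi\in C_c^\infty(\Omega)$ with integral one and support in $\Omega_0$.

The hypothesis says that $s>\tau$ and $4s+2>4\tau+m-1$. It implies $4s^2>4s>2\tau+m-1$. So we can choose $\kappa$ with
\[
\frac1{4s+2}<\kappa<\min\Big\{\frac1{4\tau+m-1},\ \frac{s}{2\beta+m-1}\Big\}.
\]
Apply Lemma \ref{lem:pilot} with $\N=\M_\cZ$. Then apply Lemma \ref{lem:err}, in case (ii), with $L=K\asymp n^\kappa$ and $\delta\asymp\eta\asymp K^{-1}$. Note that $8s>2\beta+m$ and $3\tau+m\le4\tau+m-1$. Hence every term of \eqref{err} except the first is smaller than $n^{-1/2}$ by a power of $n$. The same is true of $K^{-2s-1}$. It therefore suffices to bound the quadratic bias by $K^{-2s-1}$, up to logarithms.

Divide $q_z$ by $p_z$ as polynomials in $\omega$. The remainder has degree less than $\tau$ and vanishes at $\tau$ distinct roots, so it is zero. Thus $q_z=p_zd_z$, where $d_z$ is a homogeneous polynomial of degree $\tau$ whose coefficients are smooth in $z$.

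Let $g\in V_i$ and $g'\in V_j$ with $|i-j|\le2$, and evaluate all coefficients at $z=\nabla^\tau\bar u(x)$. In each of $Q(g,g')$ and $\frac12\int\phi\,(\bar Pg)\,d_z(\partial)g'$, move the derivatives from $g'$ to $g$ one at a time. The coefficients are Lipschitz, so each step costs $O(2^{j(2\tau-1)}\|g\|\|g'\|)$. The final expressions coincide, because $q_z=p_zd_z$. Hence
\[
|Q(g,g')|\lesssim2^{j\tau}\big(\|\bar Pg\|+2^{j(\tau-1)}\|g\|\big)\|g'\| .
\]
For $g=v_i+E_iv_i$, the bracket is $\lesssim2^{-js}(2^{-j}+K^{-1})$ by \eqref{svd} and \eqref{resid}. For $|i-j|\ge3$, use \eqref{off} together with $2^{i\tau}\|g\|\lesssim K^{-1}$. By \eqref{Ej},
\[
|Q(v+\Pi v,v-\Pi v)|\lesssim\sum_j(j+1)2^{j(\tau-s)}(2^{-j}+K^{-1})\|v_j-E_jv_j\|\lesssim J^2K^{-2s-1}.
\]
This is the required bound.\qed

\section{Proof of Theorem \ref{thm:lower}}

Let $\beta_-\le\beta\le\beta_c$ and $s=\beta-\tau$. By genuine nonlinearity and continuity of the roots, there are an interior point $z^0$ of $\cZ$, a vector $\xi^0\ne0$ and a root $\omega(\xi)$ of $p_{z^0}(\cdot,\xi)$ such that $q_{z^0}(\omega(\xi^0),\xi^0)\ne0$. The root is smooth and positively homogeneous of degree one. Fix $0<c<|\xi^0|/2$ such that $q_{z^0}(\omega(\xi),\xi)$ does not vanish for $|\xi-\xi^0|\le c$. Let $u_0$ be the homogeneous polynomial with $\nabla^\tau u_0=z^0$, and let $\theta_0=F(z^0)$.

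Fix $0<\eps<1/2$, and define $K$ and $A$ by
\[
n=K^{2\beta+(m-1)/2},\qquad A=K^{-\beta-2\eps}.
\]
We shall find a number $\vartheta$ and a random smooth function $w$ on $[0,1]\times\T^{m-1}$ such that:
\begin{enumerate}
\item[(a)] $F(z^0+\nabla^\tau w)=\theta_0+\vartheta$, with $|\vartheta|\asymp A^2K^{2\tau}=n^{-\rho_\star}K^{-4\eps}$;
\item[(b)] $|w|_{\C^\beta}\to0$, uniformly over realizations;
\item[(c)] the total variation distance between $\E\,\PP_{u_0+w}$ and $\PP_{u_0}$ tends to $0$.
\end{enumerate}
For large $M$ and $n$, all these solutions lie in $\M_\cZ$. An estimate within $|\vartheta|/3$ of the truth distinguishes the two hypotheses in (c). Since $\eps$ is arbitrary, the first assertion of the theorem follows. For the second, run the construction at a smoothness $\beta'\in(\max\{\beta,\beta_-\},\beta_c)$.

\subsection{Random waves and a mixture bound}
Let $\Xi=\{\xi\in2\pi\mathbb Z^{m-1}:|\xi/K-\xi^0|\le c\}$, so that $|\Xi|\asymp K^{m-1}$. For a standard Gaussian vector $\gamma=(\gamma_\xi,\gamma'_\xi)_{\xi\in\Xi}$, put
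\[
v_\gamma(t,y)=A|\Xi|^{-1/2}\sum_{\xi\in\Xi}\big[\gamma_\xi\cos(\omega(\xi)t+\xi\cdot y)+\gamma'_\xi\sin(\omega(\xi)t+\xi\cdot y)\big].
\]
Then $Pv_\gamma=0$, where $P=p_{z^0}(\partial)$.

Suppose a random field $h$ is a polynomial of degree at most two in $\gamma$, with $\E h(x)^2+K^{-2}\E|\nabla h(x)|^2\lesssim\varrho^2$ for all $x$. Then
\begin{equation}\label{sup}
\PP(|h|_\infty>K^\eps\varrho)=O(K^{-l})\quad\text{for every }l .
\end{equation}
This follows from the equivalence of moments of Gaussian polynomials, Markov's inequality, and the rescaled Sobolev inequality $|h|_\infty\lesssim K^{m/r}(\|h\|_{L^r}+K^{-1}\|\nabla h\|_{L^r})$ with $r$ large.

Define the closed convex set
\[
\G=\{\gamma:\ |D^\alpha v_\gamma|_\infty\le K^{|\alpha|-\beta-\eps}\text{ for all }|\alpha|\le\lceil\beta\rceil\}.
\]
By \eqref{sup}, $\PP(\gamma\notin\G)$ decays faster than any power of $K$. Let $\gamma^\circ$ be the nearest point of $\G$ to $\gamma$. The map $\gamma\mapsto\gamma^\circ$ is $1$-Lipschitz. It commutes with $\gamma\mapsto-\gamma$ and with translations in $y$, since these act orthogonally on $\gamma$ and preserve $\G$.

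\begin{lemma}\label{lem:mix}
Suppose that functions $w_\gamma$ satisfy
\[
|w_\gamma|_\infty\lesssim K^{-\beta-\eps},\qquad\|w_\gamma-w_{\tilde\gamma}\|\lesssim A|\Xi|^{-1/2}|\gamma-\tilde\gamma|,\qquad\|\E w_\gamma\|\lesssim1/n .
\]
Then the total variation distance between $\E\,\PP_{u_0+w_\gamma}$ and $\PP_{u_0}$ tends to $0$.
\end{lemma}
\begin{proof}
Let $w,w'$ be independent copies of $w_\gamma$, let $a=K^{-\beta-\eps}$, and let $\nu$ be the uniform law on $\Omega$. The chi-square divergence satisfies
\[
1+\chi^2=\E\Big(\int e^{ww'/\sigma^2}d\nu\Big)^n\le e^{Cna^4}\,\E\exp\Big(\frac n{\sigma^2}\int ww'\,d\nu\Big).
\]
We have $na^4\to0$, because $\beta\ge(m-1)/4$. Given $w'$, the last exponent has mean $O(a)$. As a function of $\gamma$, it is Lipschitz with constant $\lesssim naA|\Xi|^{-1/2}\asymp K^{-3\eps}$. Gaussian concentration states that $\E e^{h-\E h}\le e^{\operatorname{Lip}(h)^2/2}$. Hence $\chi^2\to0$.
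\end{proof}

\begin{lemma}\label{lem:time}
Let $w$ be a smooth solution of the equation in (a). Suppose that $|\jet^{\tau-1}w|_\infty\to0$ and
\begin{equation}\label{space}
|D_y^\alpha\nabla^\tau w|_\infty\lesssim K^{|\alpha|-s-\eps}\qquad(|\alpha|\le\lceil s\rceil).
\end{equation}
Then (b) holds.
\end{lemma}
\begin{proof}
Differentiate the equation in $t$ and solve for $\partial_t^{\tau+1}w$, whose coefficient is bounded away from zero. This shows that $W=\nabla^\tau w$ solves a system $\partial_tW=\sum_iA_i(W)\partial_{y_i}W$ with smooth matrices $A_i$. By induction on the number of $t$-derivatives, \eqref{space} holds for all space-time derivatives of order at most $\lceil s\rceil$. Interpolation gives $|W|_{\C^s}\lesssim K^{-\eps}$.
\end{proof}

\subsection{First-order equations}
Let $\tau=1$, and write $F_t=\partial_{z_t}F(z^0)\ne0$. By the implicit function theorem, for small $\nabla w$ and $\vartheta$ the equation in (a) reads
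\[
w_t+H(\nabla_yw,\vartheta)=0 .
\]
Write $H',H''$ for derivatives in the first argument. At the origin,
\[
H=0,\qquad\partial_\vartheta H=-1/F_t,\qquad\xi^\tr H''\xi=q_{z^0}(\omega(\xi),\xi)/F_t .
\]
Extend $H$ to a smooth function with compact support. Let $g_\gamma=v_\gamma(0,\cdot)$. Taylor's formula gives
\[
\E H(\nabla g_\gamma(0),0)=\frac{A^2}{2F_t|\Xi|}\sum_{\xi\in\Xi}q_{z^0}(\omega(\xi),\xi)+O(A^3K^3),
\]
which has absolute value $\asymp A^2K^2$. Since $\partial_\vartheta H\ne0$ at the origin, there is a $\vartheta$ with $|\vartheta|\asymp A^2K^2$ such that
\begin{equation}\label{center}
\E H(\nabla g_\gamma(0),\vartheta)=0 .
\end{equation}
We fix this $\vartheta$ and omit it from the notation.

\emph{Step 1: construction.} Let $g=g_{\gamma^\circ}$. Since $\beta\ge2$, we have $|\nabla^2g|_\infty\lesssim K^{-\eps}$. So $\Phi_t(y)=y+tH'(\nabla g(y))$ is a diffeomorphism of $\T^{m-1}$ for $0\le t\le1$. The method of characteristics gives a smooth solution $w=w_\gamma$ with
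\[
\nabla_yw(t,\Phi_t(y))=\nabla g(y),\qquad w(t,\Phi_t(y))=g(y)+t\big[\nabla g\cdot H'(\nabla g)-H(\nabla g)\big](y).
\]
The bracket is $O(|\nabla g|^2+|\vartheta|)$, so $|w|_\infty\lesssim K^{-\beta-\eps}$. The rescaled map $K\Phi_t(\cdot/K)$ has Jacobian $I+o(1)$ and bounded derivatives of orders $1,\dots,\lceil s\rceil$. The same then holds for its inverse. This gives \eqref{space} for $\nabla_yw$, and the equation gives it for $w_t$. So (a) and (b) hold.

\emph{Step 2: Lipschitz dependence.} The difference $e$ of two such solutions $w,\tilde w$ solves
\[
e_t+b\cdot\nabla_ye=0,\qquad b=\int_0^1H'\big(r\nabla_yw+(1-r)\nabla_y\tilde w\big)\,dr .
\]
We have $|\operatorname{div}b|_\infty=o(1)$. Gronwall's inequality gives $\|e(t)\|\lesssim\|e(0)\|\lesssim A|\Xi|^{-1/2}|\gamma-\tilde\gamma|$.

\emph{Step 3: the mean.} By translation invariance, $\bar w(t)=\E w_\gamma(t,y)$ does not depend on $y$. Also $\bar w(0)=0$. Changing variables by $\Phi_t$ gives
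\[
\bar w'(t)=-\E\int_{\T^{m-1}}H(\nabla g)\det\big(I+tH''(\nabla g)\nabla^2g\big)\,dy .
\]
Replacing $g$ by the Gaussian field $g_\gamma$ changes this by $O(\PP(\gamma\notin\G)^{1/2})=o(1/n)$. We claim that the expectation is then exactly zero.

For any constant matrix $C$, we have $\int\det(I+C\nabla^2g_\gamma)\,dy=1$, because every Jacobian minor of a periodic map integrates to zero. By stationarity, $\E\det(I+C\nabla^2g_\gamma(0))=1$. Now $\nabla g_\gamma(0)$ depends only on the $\gamma'_\xi$, and $\nabla^2g_\gamma(0)$ only on the $\gamma_\xi$, so they are independent. Conditioning on $\nabla g_\gamma(0)$ reduces the expectation to \eqref{center}, which proves the claim.

Thus $\|\E w_\gamma\|\lesssim1/n$, and Lemma \ref{lem:mix} gives (c).

\subsection{Higher-order equations}
Let $\tau\ge2$. The condition $\beta\ge\beta_c-1/2$ gives
\begin{equation}\label{range}
2s\ge3+(m-1)/2,\qquad\sqrt n=K^{2s+\beta_c-\beta}\le K^{2s+1/2}.
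\end{equation}
The equation in (a) is $Pw+N(\nabla^\tau w)=\vartheta$, where $N$ is analytic near $0$ and vanishes there to second order. Let $N_2$ be its quadratic part. Put $v=v_\gamma$, $a=AK^\tau=K^{-s-2\eps}$, and
\[
\vartheta=\E N_2(\nabla^\tau v)=\frac{A^2}{2|\Xi|}\sum_{\xi\in\Xi}q_{z^0}(\omega(\xi),\xi).
\]
Then $|\vartheta|\asymp a^2$, as (a) requires.

Let $\mathcal Sh$ be the solution of $P\mathcal Sh=h$ with zero Cauchy data at $t=0$. Hats denote Fourier coefficients in $y$. The roots of $p_{z^0}(\cdot,\xi)$ are real and separated by $\gtrsim|\xi|$. So Duhamel's formula gives, for $|\alpha|\le\tau$,
\begin{equation}\label{duh}
|\widehat{D^\alpha\mathcal Sh}(t,\xi)|\lesssim(1+|\xi|)^{|\alpha|+1-\tau}\int_0^t|\hat h(t',\xi)|\,dt'+\mathbf 1_{\{|\alpha|=\tau\}}|\hat h(t,\xi)| .
\end{equation}

\emph{Step 1: the quadratic corrector.} Let $h_2=\vartheta-N_2(\nabla^\tau v)$ and $v_2=\mathcal Sh_2$. Both are stationary in $y$ and have $y$-frequencies $O(K)$. Each $\hat h_2(t,\xi)$ is a sum of $O(|\Xi|)$ centered products of two Gaussian coordinates, with coefficients $O(a^2/|\Xi|)$. Each product is independent of all but boundedly many of the others. Hence $\E|\hat h_2(t,\xi)|^2\lesssim a^4/|\Xi|$. By \eqref{duh},
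\[
\E|\nabla^{\tau-1}v_2(x)|^2+K^{-2}\E|\nabla^\tau v_2(x)|^2\lesssim a^4,\qquad
\E\|v_2\|^2\lesssim\frac{a^4}{|\Xi|}\sum_{|\xi|\lesssim K}(1+|\xi|)^{-2}\lesssim\frac{a^4}K .
\]
By \eqref{range}, $n\E\|v_2\|^2\lesssim K^{-8\eps}$. With \eqref{sup}, this shows that the event
\[
\mathcal E=\big\{\gamma\in\G,\ \ |\nabla^{\tau-1}v_2|_\infty\le K^{-2s},\ \ \sqrt n\|v_2\|\le K^{-\eps}\big\}
\]
has probability tending to one. On $\mathcal E$, Bernstein's inequality and $Pv_2=h_2$ give $|\nabla^\tau v_2|_\infty\lesssim K^{1-2s}\le K^{-s-\eps}$. So $b=\nabla^\tau(v+v_2)$ satisfies $|b|_\infty\lesssim K^{-s-\eps}$ and has $y$-frequencies $O(K)$.

\emph{Step 2: an exact solution.} Work on $\mathcal E$. The function $w=v+v_2+\mathcal Sh$ solves the equation if and only if
\begin{equation}\label{fix}
h=N_2(\nabla^\tau v)-N(b+\nabla^\tau\mathcal Sh).
\end{equation}
For $l\in\mathbb Z^{m-1}$, let $\square_l$ be the Fourier projection onto the cube $K(l+[-\frac12,\frac12)^{m-1})$. Consider the Banach space of functions $h\in C([0,1];L^2(\T^{m-1}))$ with finite norm
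\[
\tn h=\sum_l\ \sup_{0\le t\le1}e^{(2-t)|l|}\|\square_lh(t)\| .
\]
We use four estimates:
\begin{gather*}
\tn{\nabla^\tau\mathcal Sh}\lesssim K\tn h,\qquad |D_y^\alpha h|_\infty\lesssim K^{|\alpha|+(m-1)/2}\tn h,\\
\tn{gh}\lesssim K^{(m-1)/2}\tn g\,\tn h,\qquad\tn{bh}\lesssim|b|_\infty\tn h .
\end{gather*}
The first follows from \eqref{duh}, since $(1+|l|)\int_0^te^{-(t-t')|l|}dt'\lesssim1$. The second and third follow from $|\square_lh(t)|_\infty\lesssim K^{(m-1)/2}\|\square_lh(t)\|$. For the third we also use that $\square_lg\,\square_{l'}h$ meets only cubes within a bounded distance of $l+l'$. The fourth holds for any continuous factor with $y$-frequencies $O(K)$, since such a factor shifts cubes by a bounded distance. Note also that $\tn1=1$.

Consider the ball $\tn h\le C_1K^{1-3s}$. On it, multiplication by a component of $\nabla^\tau\mathcal Sh$ has operator norm $\lesssim C_1K^{2-3s+(m-1)/2}\le C_1K^{-s-1}$, by \eqref{range}. Multiplication by a component of $b$ has operator norm $\lesssim K^{-s}$. Expand $N$ in its power series. The right side of \eqref{fix} is then Lipschitz on the ball, with constant $O(K^{1-s})=o(1)$. At $h=0$ its norm is $\lesssim K^{-s}K^{1-2s}+K^{-3s}\lesssim K^{1-3s}$. So for a large fixed $C_1$ and all large $K$, \eqref{fix} has a unique solution in the ball. It is measurable in $\gamma$, as a limit of Picard iterates.

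The resulting $w$ is smooth in $y$. It is smooth in $t$ as well, because the equation expresses $\partial_t^\tau w$ as a smooth function of the other derivatives of order $\tau$. We have $|D_y^\alpha\nabla^\tau\mathcal Sh|_\infty\lesssim K^{|\alpha|-s-1}$, and Bernstein's inequality controls the $y$-derivatives of $b$. This gives \eqref{space}. The lower derivatives of $w$ tend to zero, since $\gamma\in\G$ and $w-v$ has zero Cauchy data. So (a) and (b) hold for $w$ with $\gamma$ conditioned on $\mathcal E$.

\emph{Step 3: indistinguishability.} By \eqref{duh} and \eqref{range},
\[
\sqrt n\,\|\mathcal Sh\|\lesssim\sqrt n\,\tn h\lesssim K^{3/2-s}\le K^{-(m-1)/4}.
\]
Thus $\sqrt n\|w-v\|\to0$ uniformly on $\mathcal E$. By Pinsker's inequality, the total variation distance between $\PP_{u_0+w}$ and $\PP_{u_0+v}$ tends to zero uniformly there. Moreover $v=v_{\gamma^\circ}$ on $\mathcal E$, and $\PP(\mathcal E)\to1$. Finally, the field $v_{\gamma^\circ}$ satisfies the hypotheses of Lemma \ref{lem:mix}, its mean being zero by symmetry. This proves (c) and the theorem.\qed

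\end{document}
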